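\documentclass[12pt,oneside]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\htau}{\hat{\tau}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\title{The Limits of Shrinkage for\\ Distributionally Robust Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether $k$ treatment effects from one experiment should be shrunk before they are applied to a population within Wasserstein distance $\delta>0$. The covariate distribution is fixed, outcomes are normal with known covariances, and the copula of potential outcomes is unrestricted. For worst-case prediction of individual effects, the difference in means is inadmissible if and only if $k\geq3$ and the marginals rule out constant effects within covariate cells. For the target's average effects it is admissible in every dimension, so an arbitrarily small shift removes Stein's paradox. With a scalar outcome, we find the order of the dimension at which shrinkage starts to pay, the minimax excess risk over ellipsoids up to an explicit remainder, and the order of the unavoidable cost of tuning. For the target's conditional average effect, with smoothness $s$ in $d$ covariates, a grid of order $n$ cells and fixed $\delta$, the minimax excess risk has order $n^{-s/(s+d)}$. Adaptation over an interval of smoothness levels is possible if and only if the interval lies in $(0,d/2]$.
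\end{abstract}

\section{Introduction}

An experiment is run in one population and its findings are used in another. These findings are seldom a single number. Effects are reported by subgroup, by period, or as a function of covariates. Statistical theory gives firm advice for such problems: with three or more effects one should shrink (Stein, 1956; James and Stein, 1961), and the amount of smoothing can be learned from the data at negligible cost (Efromovich and Pinsker, 1984). This advice is derived for the sampled population. Whether it survives a change of population is a basic question about external validity.

Xu and Yang (2025) propose a framework in which the question can be asked. They minimize the worst-case mean squared error (MSE) of predicting the individual treatment effect over a Wasserstein ball, and they recognize that the center of the ball is only partially identified. Their predictor shrinks the average effect, more strongly when the radius is large and when effects are heterogeneous. They solve the problem in the population, where the plain quadratic loss returns the source average at every radius. Their shrinkage comes from an adversarial weight added to the loss.

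This paper removes the weight and keeps the sampling error. We optimize the worst-case MSE over all functions of the sample. The target may be any population in the ball with the same covariate distribution, and it is fixed before the sample is drawn. Outcomes are normal with known covariances. In this problem a shift leaves the cost of variance unchanged and raises the cost of bias. The increase is largest when effects are homogeneous, and bias is then charged linearly. We obtain four results.

First, Stein's paradox can disappear. At every positive radius, the difference in means is admissible for the target's average effects in every dimension $k$. For individual effects it is inadmissible exactly when $k\geq3$ and the Fr\'echet lower bound $V_o$ on the within-cell variance of the effect is positive. In that case we find the exact range of James--Stein constants that dominate it.

The other three results assume equal and uncorrelated sampling errors, as with a scalar outcome. Let $\sigma^2$ be the sampling variance per coordinate, $V$ the variance of the effect, and $\rho=\sqrt2\,\delta$. Our second result identifies a critical dimension
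\begin{equation}\label{eq:Kstar}
K_*=\min\left\{(\rho/\sigma)^{4/3},\ \rho^2/V\right\}.
\end{equation}
When $k\ll K_*$, no predictor whose excess risk stays within a constant factor of that of the difference in means can improve on it by a fixed fraction, even at a single parameter value. When $k\gg1+K_*$, the best linear shrinkage can be learned. With homogeneous effects and a fixed radius, $K_*$ has order $n^{2/3}$ in the sample size $n$.

Third, we determine the minimax excess risk over ellipsoids up to an explicit finite-sample remainder. The resulting predictor shrinks more when effects are heterogeneous, as in Xu and Yang (2025). It shrinks \emph{less} as the radius grows.

Fourth, the cost of choosing the amount of smoothing from the data has order $\sigma^2\min\{k,1+K_*\}$. For the target's conditional average treatment effect (CATE) this changes nonparametric theory. With Sobolev smoothness $s$ in $d$ covariates, a grid of order $n$ cells and a fixed radius, the optimal excess risk has order $n^{-s/(s+d)}$. No predictor is rate optimal in both the source and the target. A predictor that is rate optimal for one $s\geq d/2$ cannot converge faster even when the source effect is identically zero.

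Section \ref{sec:setup} describes the model. Section \ref{sec:ident} derives the risk and settles admissibility. Section \ref{sec:est} contains the other three results, and Section \ref{sec:choice} discusses the radius and the ambiguity set. Section \ref{sec:conclude} concludes. Proofs are in the appendices.

\subsection{Related Literature}

We draw on two strands of literature. The first concerns Wasserstein robustness. The square-root form of the worst-case quadratic loss is known from Blanchet, Kang and Murthy (2019), and Proposition \ref{prop:risk} applies it at the mean of a random predictor. Chao and Dobriban (2023) show that the sample mean and least squares remain minimax under Wasserstein contamination of the data. On an unrestricted parameter space, minimaxity alone does not say whether shrinkage can improve on them. Ivolgina, Fletcher and Vemuri (2025) show that James--Stein dominance survives small sub-Gaussian perturbations of the data. Nietert and Kuhn (2026) study the regret of linear regression under Wasserstein shift. We have not found an earlier admissibility dichotomy, critical dimension or adaptation threshold for prediction in a shifted population.

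The second strand is the decision theory of normal means. Our admissibility proof follows the information-inequality method of Hodges and Lehmann (1951). The dominating rule has the form given by Berger (1976), and its risk is computed as in Stein (1981). Theorem \ref{thm:minimax} extends the theorem of Pinsker (1980) to a risk that is not an expected loss for the source parameter. Averaging over spheres goes back to Stein (1956), and our blocks are those of Cavalier and Tsybakov (2001). Low (1995) and Derumigny and Schmidt-Hieber (2023) prove lower bounds for the bias--variance trade-off. Our two lower-bound lemmas are in that tradition, and Theorem \ref{thm:sobolev}(iv) is essentially the latter authors' trade-off restated for our risk. The fourth root of the dimension, which lies behind \eqref{eq:Kstar}, is familiar from signal detection (Ingster and Suslina, 2003) and from honest confidence balls (Li, 1989).

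\section{Setup}\label{sec:setup}

A covariate $X$ is uniformly distributed on $J\geq1$ cells. The potential outcomes $Y(1),Y(0)$ take values in $\R^H$, where $H$ may count the periods of a short panel. Let $P$ be the source distribution of $(X,Y(1),Y(0))$ and let $\Delta=Y(1)-Y(0)$.

\begin{assumption}\label{as:sample}
For $t\in\{0,1\}$ and each cell $x$, we observe $n_t/J$ draws from the law of $Y(t)$ given $X=x$. All draws are independent, and $n=n_0+n_1$.
\end{assumption}

\begin{assumption}\label{as:normal}
Given $X=x$, $Y(t)\sim N(\mu_t(x),\Sigma_t)$, where $\Sigma_t$ is known and positive definite. The means and the conditional coupling of $Y(1)$ and $Y(0)$ are unrestricted.
\end{assumption}

The source CATE is $\tau=\mu_1-\mu_0$. We identify functions of $x$ with vectors in $\R^k$, $k=JH$, through a basis that is orthonormal for $\norm{f}^2=\E|f(X)|^2$. The difference in means, computed cell by cell, is
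\[
Z\sim N(\tau,\Omega),
\]
where $\Omega$ is orthogonally equivalent to $I_J\otimes(\Sigma_1/n_1+\Sigma_0/n_0)$.

The ambiguity set $\mathcal Q(P)$ consists of the laws $Q$ of $(X,\tilde Y(1),\tilde Y(0))$ that can be coupled with $P$, leaving $X$ unchanged, so that
\[
\E\big[|\tilde Y(1)-Y(1)|^2+|\tilde Y(0)-Y(0)|^2\big]\leq\delta^2.
\]
Throughout, $\delta>0$ and $\rho=\sqrt2\,\delta$. Write $\tilde\Delta=\tilde Y(1)-\tilde Y(0)$, and let $\tau^Q$ be the CATE under $Q$. A predictor $\htau$ is any $\R^k$-valued function of the sample. We consider two risks:
\begin{align*}
R(\htau,P)&=\sup_{Q\in\mathcal Q(P)}\E\,\E_Q|\tilde\Delta-\htau(X)|^2,\\
R^{\rm avg}(\htau,P)&=\sup_{Q\in\mathcal Q(P)}\E\norm{\htau-\tau^Q}^2.
\end{align*}
Here $\E$ integrates over the sample, which is independent of the target unit. The first risk is the finite-sample version of problem (1) in Xu and Yang (2025). The second applies when only the target's average effects matter. A predictor is \emph{inadmissible} if another has no larger risk at every $P$ in the model and smaller risk at some $P$.

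\section{Identification and Admissibility}\label{sec:ident}

Let $V=\E_P|\Delta-\tau(X)|^2$ be the within-cell variance of the individual effect. It depends on the copula, about which the sample is silent. Under Assumption \ref{as:normal} its sharp bounds are attained and equal
\[
V_o,\ V_p=\tr\Big\{\Sigma_1+\Sigma_0\mp2\big(\Sigma_1^{1/2}\Sigma_0\Sigma_1^{1/2}\big)^{1/2}\Big\}
\]
(Olkin and Pukelsheim, 1982). In particular, $V_o=0$ if and only if $\Sigma_1=\Sigma_0$.

For a predictor $\htau$, let $B=\E\htau-\tau$ and $\Var(\htau)=\E\norm{\htau-\E\htau}^2$. Define the \emph{excess risk}
\begin{equation}\label{eq:excess}
\cE_V(\htau,\tau)=\Var(\htau)+\Psi(\norm B^2),\qquad
\Psi(u)=u+2\rho\big(\sqrt{V+u}-\sqrt V\big),
\end{equation}
with $\cE_V=\infty$ if $\htau$ is not square integrable.\footnote{A predictor that is not a function of $Z$ may have a risk that also depends on a nuisance mean. Lemma \ref{lem:suff} shows that all our lower bounds hold with that nuisance held fixed, so we omit it from the notation.}

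\begin{proposition}\label{prop:risk}
For every $P$ with finite second moments,
\[
R(\htau,P)=(\sqrt V+\rho)^2+\cE_V(\htau,\tau),\qquad R^{\rm avg}(\htau,P)=\rho^2+\cE_0(\htau,\tau).
\]
\end{proposition}

The first term of each risk is incurred even by a researcher who knows $P$. The excess risk is the part that the choice of predictor controls. It equals $\tr\Omega$ for $Z$, whatever the copula and the radius, and for any predictor it is nonincreasing in $V$. An improvement on $Z$ that holds across the Fr\'echet class must therefore hold at $V_o$. The copula that is optimistic about the level of risk is the least favorable one for shrinkage.

From now on $V\geq0$ is a fixed number. The choice $V=V_o$ gives guarantees for every copula, $V=V_p$ gives the pessimistic objective of Xu and Yang (2025) without the weight, and $V=0$ gives $R^{\rm avg}$.

\subsection{Homogeneous Treatment Effect}

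When $V=0$, the excess risk is the source MSE plus $2\rho\norm B$.

\begin{theorem}\label{thm:homo}
Under Assumptions \ref{as:sample} and \ref{as:normal}, let $k\geq1$ be arbitrary. If $\cE_0(\htau,\tau)\leq\tr\Omega$ for all values of the means, then $\htau=Z$ almost surely.
\end{theorem}

The reason is that shrinkage can be undone by a shift. Give $\tau$ a proper prior $\pi$ with $\norm{\Omega\nabla\log\pi}\leq\rho$. The posterior mean of $\tau$ is $Z+\E[\Omega\nabla\log\pi(\tau)\mid Z]$. If the target is $\tau^Q=\tau-\Omega\nabla\log\pi(\tau)$, which the ambiguity set allows, the posterior mean of $\tau^Q$ is exactly $Z$. A sufficiently diffuse Laplace-type prior meets the constraint for every $\rho>0$ and every $k$.

\subsection{Heterogeneous Treatment Effect}

When $V>0$, a small bias costs about $\lambda\norm B^2$, where $\lambda=1+\rho/\sqrt V$. Consider
\[
\htau_a=Z-a\,\frac{\Omega^{-1}Z}{\norm{\Omega^{-1}Z}^2},\qquad a>0.
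\]

\begin{theorem}\label{thm:hetero}
Under Assumptions \ref{as:sample} and \ref{as:normal}, let $V>0$.

(i) If $k\leq2$ and $\cE_V(\htau,\tau)\leq\tr\Omega$ for all values of the means, then $\htau=Z$ almost surely.

(ii) If $k\geq3$, then $\cE_V(\htau_a,\tau)\leq\tr\Omega$ for all $\tau$ if and only if $a\leq2(k-2)/\lambda$. The risk inequality is then strict at every $\tau$.
\end{theorem}

Taking $V=V_o$ in the two theorems gives the dichotomy.

\begin{corollary}\label{cor:dich}
Under Assumptions \ref{as:sample} and \ref{as:normal}, $Z$ is admissible for $R^{\rm avg}$ in every dimension. It is inadmissible for $R$ if and only if $k\geq3$ and $\Sigma_1\neq\Sigma_0$.
\end{corollary}

\begin{remark}
Admissibility of $Z$ for both risks persists in any model of absolutely continuous outcome laws with finite variance that contains a normal family with $\Sigma_1=\Sigma_0$ and unrestricted means. One example is the normal model with unknown covariances. Indeed, a competitor must equal $Z$ Lebesgue almost everywhere, by Theorem \ref{thm:homo}.
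\end{remark}

\section{Estimation}\label{sec:est}

Admissibility does not rule out large gains at some parameter values in exchange for very small losses elsewhere. This section measures what can be gained.

\begin{assumption}\label{as:iso}
$\Omega=\sigma^2I_k$.
\end{assumption}

For a scalar outcome with variances $\sigma_1^2$ and $\sigma_0^2$, Assumption \ref{as:iso} holds with $\sigma^2=\sigma_1^2/n_1+\sigma_0^2/n_0$, and $V_o=(\sigma_1-\sigma_0)^2$. We define $K_*$ by \eqref{eq:Kstar}, with $\rho^2/0=\infty$.

\subsection{Critical Dimension}

\begin{theorem}\label{thm:critical}
Suppose Assumptions \ref{as:sample}--\ref{as:iso} hold.

(i) If $k\leq K_*$ and $\sup_\tau\cE_V(\htau,\tau)\leq Ak\sigma^2$ for some $A\geq1$, then at every $\tau$
\[
\cE_V(\htau,\tau)\geq\E\norm{\htau-\tau}^2\geq\big\{1-3A(k/K_*)^{1/5}\big\}k\sigma^2.
\]

(ii) For each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that if $k\geq C_\epsilon(1+K_*)$, some predictor satisfies, at every $\tau$,
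\[
\cE_V(\htau,\tau)\leq\min_{c\in[0,1]}\cE_V(cZ,\tau)+\epsilon k\sigma^2.
\]
\end{theorem}

Far below $K_*$, the difference in means is nearly the best predictor at every point, among all predictors with comparable worst-case excess risk. Far above $1+K_*$, one can remove almost all of the excess risk at $\tau=0$ and lose almost nothing anywhere.

\subsection{Minimax Risk}

Let $\Theta=\{\tau:\sum_ja_j^2\tau_j^2\leq1\}$ with $0<a_1\leq\dots\leq a_k$, and define
\begin{equation}\label{eq:M}
M=\min_{b\geq0}\Big\{\sigma^2\sum_{j=1}^k(1-ba_j)_+^2+\Psi(b^2)\Big\}.
\end{equation}
The objective is strictly convex. Let $b_*$ be its minimizer.

\begin{theorem}\label{thm:minimax}
Under Assumptions \ref{as:sample}--\ref{as:iso},
\[
M-2\sigma\sqrt M\ \leq\ \inf_{\htau}\sup_{\tau\in\Theta}\cE_V(\htau,\tau)\ \leq\ M.
\]
The predictor $\htau_j=(1-b_*a_j)_+Z_j$ satisfies the upper bound. The shrinkage level $b_*$ is nondecreasing in $V$ and nonincreasing in $\delta$. It is zero if and only if $V=0$ and $\rho\geq\sigma^2\sum_ja_j$.
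\end{theorem}

The bounds agree to first order whenever $M/\sigma^2\to\infty$, however the radius and the heterogeneity vary. For a ball $\norm\tau\leq r$ and $V=0$, the predictor does not shrink at all once $\rho r\geq k\sigma^2$.

\subsection{Adaptation}

In practice the ellipsoid is unknown. A natural benchmark is the best monotone filter at the true $\tau$,
\[
\cL(\tau,v)=\min_{1\geq w_1\geq\dots\geq w_k\geq0}\Big\{v\sum_jw_j^2+\Psi\Big(\sum_j(1-w_j)^2\tau_j^2\Big)\Big\}.
\]
At $v=\sigma^2$ this is the smallest excess risk in a class that contains series truncation, ridge filters with increasing penalties, and the predictors of Theorem \ref{thm:minimax}.

Fix $\epsilon\in(0,1/2]$. We construct a predictor in three steps. First, let $m=\lceil(1+K_*)/\epsilon^2\rceil$, $m_1=m$ and $m_{\ell+1}=\lfloor(1+\epsilon)m_\ell\rfloor$. Partition $\{1,\dots,k\}$ into consecutive blocks $I_\ell$ of sizes $m_\ell$, truncating the last block if necessary. Set $\zeta_\ell=\sigma^2m_\ell/\sqrt m$.

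Second, draw an independent $\xi\sim N(0,I_k)$ and form
\[
Z'=Z+\sigma\xi/\sqrt\epsilon,\qquad Z''=Z-\sigma\sqrt\epsilon\,\xi.
\]
These are independent, with mean $\tau$ and coordinate variances $\varsigma^2=(1+1/\epsilon)\sigma^2$ and $(1+\epsilon)\sigma^2$. Estimate the squared signal in block $\ell$ conservatively by
\[
\underline e_\ell=\big(\norm{Z'_{I_\ell}}^2-|I_\ell|\varsigma^2-\zeta_\ell\big)_+.
\]

Third, let $\hat c$ minimize the strictly convex function
\[
F(c)=\sigma^2\sum_\ell m_\ell c_\ell^2+\Psi\Big(\sum_\ell(1-c_\ell)^2\underline e_\ell\Big)
\]
over $c_\ell\in[0,1]$. For $j\in I_\ell$, set $\htau^\epsilon_j=\E[\hat c_\ell Z_j''\mid Z]$.

\begin{theorem}\label{thm:oracle}
Suppose Assumptions \ref{as:sample}--\ref{as:iso} hold.

(i) There is a constant $C_\epsilon$, depending only on $\epsilon$, such that for all $\tau$
\[
\cE_V(\htau^\epsilon,\tau)\leq(1+4\epsilon)\cL(\tau,\sigma^2)+72\,\cL(\tau,\epsilon\sigma^2)+C_\epsilon\sigma^2(1+K_*).
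\]

(ii) If a predictor satisfies $\cE_V(\htau,\tau)\leq A\cL(\tau,\sigma^2)+\mathcal R$ for all $\tau$ and some $A\geq1$, then $\mathcal R\geq c_A\sigma^2\min\{k,1+K_*\}$, where $c_A>0$ depends only on $A$.
\end{theorem}

Since $Z$ has excess risk $k\sigma^2$, the best possible remainder in such an inequality, for a sufficiently large leading constant $A$, has order $\sigma^2\min\{k,1+K_*\}$. Without shift the remainder has order $1/n$. With $V=0$ and $k\geq K_*\geq1$, it has order $\delta^{4/3}\sigma^{2/3}$, which is $n^{-1/3}$ at a fixed radius.

The upper bounds do not rely on normality.

\begin{proposition}\label{prop:nonnormal}
Let Assumption \ref{as:sample} hold with a scalar outcome whose known variance in arm $t$ is $\sigma_t^2$ in every cell. The upper bound in Theorem \ref{thm:minimax} continues to hold. Suppose also that the standardized eighth moments are at most $\nu$ and that $n_t/J\geq1+1/\epsilon$. Then Theorem \ref{thm:oracle}(i) holds for a sample-splitting version of $\htau^\epsilon$, with $C_\epsilon$ depending also on $\nu$.
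\end{proposition}

\subsection{Asymptotic Properties}

Let the cells form a regular grid in $[0,1]^d$, and use the discrete cosine basis ordered by frequency. The discrete Sobolev ball of smoothness $s$ is
\[
\Theta(\alpha,L)=\Big\{\tau:\sum_jj^{2\alpha}\tau_j^2\leq L^2\Big\},\qquad\alpha=s/d.
\]

\begin{assumption}\label{as:asym}
As $n\to\infty$, $\delta$ and $V$ are fixed, $\sigma^2\asymp1/n$, and $k\asymp n$.
\end{assumption}

Let $\kappa_\alpha=\int_0^1(1-x^\alpha)^2dx$. Set $(\gamma,G)=(2\alpha,\lambda L^2)$ if $V>0$, and $(\gamma,G)=(\alpha,2\rho L)$ if $V=0$.

\begin{theorem}\label{thm:sobolev}
Suppose Assumptions \ref{as:sample}--\ref{as:asym} hold.

(i) For all $\alpha,L>0$,
\[
\inf_{\htau}\sup_{\Theta(\alpha,L)}\cE_V=(1+o(1))\Big(1+\frac1\gamma\Big)(\gamma G)^{\frac1{\gamma+1}}(\kappa_\alpha\sigma^2)^{\frac\gamma{\gamma+1}}.
\]

(ii) If $V>0$, one sequence of predictors attains this risk, including the constant, for all $(\alpha,L)$. If $V=0$, one sequence does so for all $L$ and all $\alpha<1/2$, and one sequence attains the rate for all $L$ and all $\alpha\leq1/2$.

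(iii) If $\alpha\geq1/2$ and $\sup_{\Theta(\alpha,L)}\cE_0(\htau,\tau)=O(n^{-\alpha/(\alpha+1)})$, then
\[
\liminf_{n\to\infty}\ n^{\alpha/(\alpha+1)}\inf_{\tau\in\Theta(\alpha,L/2)}\cE_0(\htau,\tau)>0.
\]

(iv) If $\sup_{\Theta(\alpha,L)}\E\norm{\htau-\tau}^2=O(n^{-2\alpha/(2\alpha+1)})$, then
\[
\liminf_{n\to\infty}\ n^{\alpha/(2\alpha+1)}\sup_{\Theta(\alpha,L)}\cE_0(\htau,\tau)>0.
\]
\end{theorem}

With heterogeneous effects, the classical theory survives with $L^2$ replaced by $\lambda L^2$. With homogeneous effects, or when the object is the target CATE, it does not. The optimal predictor retains order $n^{d/(s+d)}$ coefficients instead of $n^{d/(2s+d)}$. By part (iv), any tuning that is rate optimal in the source loses a power of $n$ in the target. Every smoothness class contains $\tau=0$, so parts (ii) and (iii) show that adaptation over a nondegenerate interval of values of $s$ is possible exactly when that interval lies in $(0,d/2]$.

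\section{Parameter Choice}\label{sec:choice}

\subsection{Choice of Radius}

Excess risk is nondecreasing in $\delta$, while that of $Z$ is constant. A rule that dominates $Z$ at one radius therefore dominates it at all smaller radii. Theorem \ref{thm:hetero} also gives a breakdown point. For $k\geq3$, the usual James--Stein choice $a=k-2$ dominates $Z$ under $R$ across the Fr\'echet class if and only if $2\delta^2\leq V_o$.

For a sense of scale, the job training illustration in Xu and Yang (2025) has a benchmark radius of $1.154$ and a Neyman lower variance bound of $1.05$, with earnings in thousands of dollars. If those figures applied within cells, $\lambda$ would be about $2.6$. The range of dominating constants would be 39\% of its classical length and would exclude $a=k-2$.

\subsection{Choice of Ambiguity Set}

Theorem \ref{thm:homo} uses only small shifts of the means. Suppose an ambiguity set contains, around each source law with conditionally independent potential outcomes, all mean shifts below a fixed positive size. This covers Wasserstein balls for any norm, as well as Kullback--Leibler balls. Then no predictor other than $Z$ estimates $\tau^Q$ at least as well as $Z$ for every pair $(P,Q)$. To see this, take the supremum over the small shifts and apply the theorem.

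\section{Conclusion}\label{sec:conclude}

In the model studied here, concern about external validity is a reason to shrink less. How much shrinkage remains worthwhile depends on the sharp lower bound for treatment effect heterogeneity. When that bound is zero, or when only the target's average effects matter, Stein's paradox disappears and adaptation to smoothness is limited.

Our shrinkage rules take the outcome covariances and the radius as known, and we hold the covariate distribution fixed. Estimating $V_o$ within the procedure and allowing covariates to shift remain open.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bai, Z. and J. W. Silverstein (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
\item Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. \emph{Annals of Statistics} 4, 223--226.
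\item Blanchet, J., Y. Kang and K. Murthy (2019). Robust Wasserstein profile inference and applications to machine learning. \emph{Journal of Applied Probability} 56, 830--857.
\item Cavalier, L. and A. B. Tsybakov (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. \emph{Mathematical Methods of Statistics} 10, 247--282.
\item Chao, P. and E. Dobriban (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.
\item Derumigny, A. and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. \emph{Annals of Statistics} 51, 1510--1533.
\item Efromovich, S. and M. S. Pinsker (1984). Learning algorithm for nonparametric filtering. \emph{Automation and Remote Control} 45, 1434--1440.
\item Hodges, J. L. and E. L. Lehmann (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proceedings of the Second Berkeley Symposium}, 13--22.
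\item Ingster, Y. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Ivolgina, S., P. T. Fletcher and B. C. Vemuri (2025). Admissibility of Stein shrinkage for batch normalization in the presence of adversarial attacks. arXiv:2507.08261.
\item James, W. and C. Stein (1961). Estimation with quadratic loss. \emph{Proceedings of the Fourth Berkeley Symposium} 1, 361--379.
\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Annals of Statistics} 17, 1001--1008.
\item Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. \emph{Annals of Statistics} 23, 824--835.
\item Nietert, S. and D. Kuhn (2026). Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109.
\item Olkin, I. and F. Pukelsheim (1982). The distance between two random vectors with given dispersion matrices. \emph{Linear Algebra and its Applications} 48, 257--263.
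\item Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission} 16, 120--133.
\item Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proceedings of the Third Berkeley Symposium} 1, 197--206.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9, 1135--1151.
\item Xu, R. and X. Yang (2025). Distributionally robust treatment effect. arXiv:2512.12781.
\end{list}}

\appendix
\numberwithin{equation}{section}

\section{Proof of the Identification and Admissibility Results}

We use three elementary facts about $\Psi$.
\begin{itemize}
\item[(F1)] $\Psi$ is increasing and concave with $\Psi(0)=0$. Hence it is subadditive, and $\Psi(Au)\leq A\Psi(u)$ for $A\geq1$.
\item[(F2)] The maps $b\mapsto\Psi(b^2)$ and $b\mapsto\Psi(b^2)-b^2$ are convex and increasing on $[0,\infty)$.
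\item[(F3)] $u\leq\Psi(u)\leq u+\min\{2\rho\sqrt u,\ \rho u/\sqrt V\}$, where the last entry is omitted if $V=0$.
\end{itemize}

\noindent\textbf{Proof of Proposition \ref{prop:risk}:}

Let $f=\E\htau$. Since the sample is independent of the target unit,
\[
\E\,\E_Q|\tilde\Delta-\htau(X)|^2=\Var(\htau)+\E_Q|\tilde\Delta-f(X)|^2.
\]
Under a feasible coupling, $\norm{\tilde\Delta-\Delta}_{L^2}\leq\sqrt2\,\delta=\rho$. Also $\norm{\Delta-f(X)}_{L^2}^2=V+\norm B^2$. The last term in the display is therefore at most $(\sqrt{V+\norm B^2}+\rho)^2$.

Let $U$ be $\Delta-f(X)$ scaled to unit $L^2$ norm, or a constant unit vector if $\Delta=f(X)$. The choice $\tilde Y(1)=Y(1)+\rho U/2$, $\tilde Y(0)=Y(0)-\rho U/2$ has cost $\rho^2/2=\delta^2$ and attains the bound. Expanding the square gives the first identity.

By Jensen's inequality, $\norm{\tau^Q-\tau}\leq\rho$. Every such $\tau^Q$ is attained by moving the two conditional means in opposite directions. Thus $R^{\rm avg}=\Var(\htau)+(\norm B+\rho)^2$. \qed

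\begin{lemma}\label{lem:suff}
Under Assumptions \ref{as:sample} and \ref{as:normal}, the means can be parameterized by $(\tau,\eta)\in\R^k\times\R^k$ so that $Z$ is sufficient for $\tau$ when $\eta$ is fixed. For fixed $\eta$ and square integrable $\htau$, the predictor $\bar\tau=\E[\htau\mid Z]$ has the same bias as $\htau$, and
\[
\cE_V(\htau,\tau)=\cE_V(\bar\tau,\tau)+\E\norm{\htau-\bar\tau}^2.
\]
\end{lemma}

\begin{proof}
The vectors of cell means $\bar Y_t\sim N(\mu_t,\Omega_t)$ are independent and jointly sufficient. The statistic $W=\Omega_1^{-1}\bar Y_1+\Omega_0^{-1}\bar Y_0$ is uncorrelated with $Z=\bar Y_1-\bar Y_0$, hence independent of it. Let $\eta=\E W$. The map $(\bar Y_1,\bar Y_0)\mapsto(Z,W)$ is a linear bijection, which gives the first claim. The second is the conditional variance decomposition.
\end{proof}

It therefore suffices to prove lower bounds for functions of $Z$. In Theorems \ref{thm:homo} and \ref{thm:hetero}(i), once $\bar\tau=Z$ is shown, the lemma forces $\E\norm{\htau-Z}^2=0$. All laws of the sample are equivalent, so $\htau=Z$ almost surely under each of them.

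\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:homo}:}

Write $\htau=Z+g(Z)$, so that $B(\tau)=\E_\tau g$. The hypothesis bounds the MSE by $\tr\Omega$, and so $\E_\tau\norm g^2\leq4\tr\Omega$. Hence $B$ is smooth, with Jacobian $\E_\tau[g\,(Z-\tau)^\intercal]\Omega^{-1}$, and both $B$ and its Jacobian are bounded. In particular, $\E_\tau\langle g,Z-\tau\rangle=\dv(\Omega B)$. For any $V\geq0$, it follows that
\begin{equation}\label{eq:key}
\cE_V(\htau,\tau)-\tr\Omega=\E_\tau\norm g^2+2\dv(\Omega B)+2\rho\Big(\sqrt{V+\norm B^2}-\sqrt V\Big).
\end{equation}

Let $\pi(\tau)=\exp\{-\rho\sqrt{1+\norm\tau^2}/\norm\Omega_{\rm op}\}$. This function is integrable and satisfies $\norm{\Omega\nabla\pi}\leq\rho\pi$. Integration by parts gives
\[
\int\dv(\Omega B)\,\pi=-\int\langle B,\Omega\nabla\pi\rangle\geq-\rho\int\norm B\,\pi.
\]
Integrating \eqref{eq:key} against $\pi$ with $V=0$ yields
\[
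0\geq\int\big(\cE_0(\htau,\tau)-\tr\Omega\big)\pi\geq\int\E_\tau\norm g^2\,\pi.
\]
Thus $g=0$ almost everywhere. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:hetero}:}

(i) This is classical, and we include the argument. By \eqref{eq:key}, $\E_\tau\norm g^2\leq-2\dv(\Omega B)$. Multiply by $\chi^2$, where $\chi$ is Lipschitz with compact support, and integrate by parts. Using $\norm B^2\leq\E_\tau\norm g^2$ and the Cauchy--Schwarz inequality,
\[
\int\chi^2\,\E_\tau\norm g^2\leq16\int\norm{\Omega\nabla\chi}^2.
\]
For $k\leq2$, the right side can be made arbitrarily small with $\chi=1$ on the unit ball, using a linear cutoff if $k=1$ and a logarithmic one if $k=2$. Hence $g=0$ almost everywhere.

(ii) Let $g(z)=-a\Omega^{-1}z/\norm{\Omega^{-1}z}^2$ and $S(\tau)=\E_\tau\norm{\Omega^{-1}Z}^{-2}$, which is finite for $k\geq3$. Euler's identity for homogeneous functions gives $\dv(\Omega g)=-a(k-2)\norm{\Omega^{-1}z}^{-2}$. By Gaussian integration by parts,
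\[
\cE_V(\htau_a,\tau)-\tr\Omega=\{a^2-2a(k-2)\}S+2\rho\Big(\sqrt{V+\norm B^2}-\sqrt V\Big).
\]
Since $g(Z)$ is not degenerate, $\norm B^2<a^2S$. By (F3), the right side is strictly less than $\{\lambda a^2-2a(k-2)\}S$. This proves sufficiency.

As $\norm\tau\to\infty$, we have $\norm{\Omega^{-1}\tau}^2S\to1$ and $\norm{\Omega^{-1}\tau}\norm B\to a$. To see this, apply dominated convergence on $\{\norm{Z-\tau}\leq\norm\tau/2\}$. The complement contributes an exponentially small amount because $\norm z^{-2}$ is locally integrable. The risk difference divided by $S$ therefore tends to $\lambda a^2-2a(k-2)$, which proves necessity. \qed

\section{Proof of the Estimation Results}

By Lemma \ref{lem:suff}, predictors in the lower bounds below are functions of $Z\sim N(\tau,\sigma^2I_k)$. We begin with two lemmas. The first bounds the MSE at a given point. The second shows that on a product of spheres no predictor does much better than a linear one.

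\begin{lemma}\label{lem:cube}
Let $1\leq K\leq k$, $r>0$ and $\tau_0\in\R^k$. Suppose $\norm{B(\tau_0+u)}\leq\bar b$ for all $u\in\{\pm r/\sqrt K\}^K\times\{0\}^{k-K}$. Then
\[
\E_{\tau_0}\norm{\htau-\tau_0}^2\geq K\sigma^2\Big(1-\frac{\bar b}r\Big)_+^2\exp\Big(-\frac{r^4}{2K\sigma^4}\Big).
\]
\end{lemma}

\begin{proof}
Let $u,u'$ be independent and uniform on this set. Let $\Lambda_u$ be the likelihood ratio of $\tau_0+u$ to $\tau_0$, and put $\Gamma=\E_u[u\Lambda_u]$. Then
\[
\E_{\tau_0}\langle\htau-\tau_0,\Gamma\rangle=\E_u\langle u+B(\tau_0+u),u\rangle\geq r(r-\bar b).
\]
With $y=r^2/(K\sigma^2)$,
\[
\E_{\tau_0}\norm\Gamma^2=\E\big[\langle u,u'\rangle e^{\langle u,u'\rangle/\sigma^2}\big]=r^2\sinh y\,(\cosh y)^{K-1}\leq r^2ye^{Ky^2/2},
\]
because $\sinh y\leq y\cosh y$ and $\cosh y\leq e^{y^2/2}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:sphere}
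Let $I_1,\dots,I_q$ be disjoint sets of $m\geq2$ coordinates each, and let $e_1,\dots,e_q\geq0$. Under $\pi$, let the blocks $\tau_{I_\ell}$ be independent and uniform on the spheres $\norm{\tau_{I_\ell}}^2=e_\ell$, with all other coordinates zero. For each predictor with finite $\pi$-average MSE there is $c\in\R^q$ such that
\[
\int\Var_\tau(\htau)\,d\pi\geq\sigma^2(m-1)\sum_\ell c_\ell^2,\qquad
\int\norm B\,d\pi\geq\Big(\sum_\ell(1-c_\ell)^2e_\ell\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write a subscript $\ell$ for the block $I_\ell$. The function $h(\tau)=\E_\tau\htau$ is smooth, with Jacobian $\sigma^{-2}\E_\tau[(\htau-h)(Z-\tau)^\intercal]$. Put $c_\ell=e_\ell^{-1}\int\langle h_\ell,\tau_\ell\rangle\,d\pi$ if $e_\ell>0$, and $c_\ell=0$ otherwise.

Suppose $e_\ell>0$, and let $\Pi_\ell$ be the projection of $\R^m$ onto the orthogonal complement of $\tau_\ell$. The divergence theorem on the sphere gives
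\[
(m-1)c_\ell=\int\tr(\Pi_\ell\nabla_\ell h_\ell)\,d\pi=\frac1{\sigma^2}\int\E_\tau\big\langle\htau_\ell-h_\ell,\Pi_\ell(Z_\ell-\tau_\ell)\big\rangle\,d\pi.
\]
Since $\E_\tau\norm{\Pi_\ell(Z_\ell-\tau_\ell)}^2=(m-1)\sigma^2$, the Cauchy--Schwarz inequality gives $\int\Var_\tau(\htau_\ell)\,d\pi\geq\sigma^2(m-1)c_\ell^2$. Summing over blocks proves the first claim.

Let $u(\tau)$ have blocks $(1-c_\ell)\tau_\ell$ and zeros elsewhere. On the support of $\pi$ it has the constant norm $\beta=(\sum_\ell(1-c_\ell)^2e_\ell)^{1/2}$. By the definition of $c$, we have $-\int\langle B,u\rangle\,d\pi=\beta^2$. Hence $\int\norm B\,d\pi\geq\beta$.
\end{proof}

We also need to convert a risk bound into a bias bound. If $\Psi(u)\leq AK\sigma^2$, then $\sqrt{V+u}\leq\sqrt V+AK\sigma^2/(2\rho)$. Squaring, and using $K_*\leq\rho^2/V$ and $K_*^{3/2}\leq\rho^2/\sigma^2$, gives
\begin{equation}\label{eq:bias}
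u\leq\Big\{A\Big(\frac K{K_*}\Big)^{1/2}+\frac{A^2}4\Big(\frac K{K_*}\Big)^{3/2}\Big\}\sqrt K\,\sigma^2.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:critical}:}

(i) By \eqref{eq:bias} with $K=k$, we have $\norm B^2\leq\beta\sqrt k\,\sigma^2$ everywhere, where $\beta=\frac54A^2(k/K_*)^{1/2}$. Apply Lemma \ref{lem:cube} with $r^2=\beta^{1/5}\sqrt k\,\sigma^2$. The MSE at any point, divided by $k\sigma^2$, is at least
\[
(1-\beta^{2/5})_+^2\,e^{-\beta^{2/5}/2}\geq1-\tfrac52\beta^{2/5}\geq1-3A(k/K_*)^{1/5}.
\]

(ii) Constant weights are monotone. Thus $\cL(\tau,\sigma^2)\leq\min_c\cE_V(cZ,\tau)\leq k\sigma^2$ and $\cL(\tau,\epsilon'\sigma^2)\leq\epsilon'k\sigma^2$. By Theorem \ref{thm:oracle}(i), proved below, the excess risk of $\htau^{\epsilon'}$ exceeds $\min_c\cE_V(cZ,\tau)$ by at most $76\epsilon'k\sigma^2+C_{\epsilon'}\sigma^2(1+K_*)$. Take $\epsilon'=\min\{\epsilon/152,1/2\}$ and $k\geq2C_{\epsilon'}(1+K_*)/\epsilon$. \qed

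\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:minimax}:}

\textbf{Step 1. Upper bound.} The weights $(1-ba_j)_+$ give variance $\sigma^2\sum_j(1-ba_j)_+^2$. On $\Theta$, their squared bias is $\sum_j\min\{1,ba_j\}^2\tau_j^2\leq b^2$. Taking $b=b_*$ gives the bound $M$.

\textbf{Step 2. Reduction to linear predictors.} The lower bound is trivial if $M\leq\sigma^2$. Otherwise let $m=\lceil\sqrt M/\sigma\rceil$. Since $M\leq k\sigma^2$, we have $2\leq m\leq k$. Use $q=\lfloor k/m\rfloor$ consecutive blocks of size $m$. If $e$ belongs to $\mathcal S=\{e\geq0:\sum_\ell a_{\ell m}^2e_\ell\leq1\}$, the prior of Lemma \ref{lem:sphere} is supported on $\Theta$. By that lemma, (F2) and Jensen's inequality, the minimax excess risk is at least
\[
\max_{e\in\mathcal S}\ \min_{c\in[0,1]^q}\Big\{\sigma^2(m-1)\sum_\ell c_\ell^2+\Psi\Big(\sum_\ell(1-c_\ell)^2e_\ell\Big)\Big\}.
\]
Here we used that clipping $c$ to $[0,1]^q$ increases neither term.

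\textbf{Step 3. The saddle point.} The function in braces is continuous, concave in $e$ by (F1), and convex in $c$ by (F2). Both domains are compact and convex, so the minimax theorem lets us exchange the maximum and the minimum. Given $c$, let $b=\max_\ell(1-c_\ell)/a_{\ell m}$. The maximum over $\mathcal S$ of the argument of $\Psi$ is $b^2$, and $c_\ell\geq(1-ba_{\ell m})_+$. Since the $a_j$ are nondecreasing,
\[
m\sum_{\ell=1}^q(1-ba_{\ell m})_+^2\geq\sum_{j=m}^k(1-ba_j)_+^2\geq\sum_{j=1}^k(1-ba_j)_+^2-(m-1).
\]
The minimax excess risk is therefore at least
\[
\Big(1-\frac1m\Big)\{M-(m-1)\sigma^2\}\geq M-\frac Mm-(m-1)\sigma^2\geq M-2\sigma\sqrt M.
\]

\textbf{Step 4. Comparative statics.} For $b>0$, half the derivative of the objective in \eqref{eq:M} is
\[
b+\frac{\rho b}{\sqrt{V+b^2}}-\sigma^2\sum_ja_j(1-ba_j)_+.
\]
This is increasing in $b$ and $\rho$ and decreasing in $V$. Its limit as $b\downarrow0$ is $\rho\,1\{V=0\}-\sigma^2\sum_ja_j$. The claims about $b_*$ follow. \qed

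\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:oracle}(i):}

Let $e_\ell=\norm{\tau_{I_\ell}}^2$. The constant $C_\epsilon$ may change from line to line.

\textbf{Step 1. Properties of the blocks.} Since $m\geq2/\epsilon$, we have $m_{\ell+1}\geq(1+\epsilon/2)m_\ell$, and so $\sum_\ell m/m_\ell\leq3/\epsilon$. By (F3) and the choice of $m$,
\[
\frac{\Psi(\sigma^2\sqrt m)}{m\sigma^2}\leq\frac1{\sqrt m}+\min\Big\{\frac{2\rho}{\sigma m^{3/4}},\frac\rho{\sqrt{Vm}}\Big\}\leq\frac1{\sqrt m}+2\sqrt{\frac{K_*}m}\leq3\epsilon.
\]
Then (F1) gives
\begin{equation}\label{eq:zeta}
\Psi(\zeta_\ell)\leq3\epsilon\,m_\ell\sigma^2.
\end{equation}

For monotone weights $w$, put $c_\ell^w=\max_{j\in I_\ell}w_j$. For $\ell\geq2$, this is at most every weight in the preceding block, and $m_\ell\leq(1+\epsilon)|I_{\ell-1}|$. Therefore
\begin{equation}\label{eq:blocks}
\sum_\ell m_\ell(c^w_\ell)^2\leq m+(1+\epsilon)\sum_jw_j^2,\qquad
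\sum_\ell(1-c^w_\ell)^2e_\ell\leq\sum_j(1-w_j)^2\tau_j^2.
\end{equation}

\textbf{Step 2. Errors in the pilot.} Let $\omega_\ell=(Z'-\tau)_{I_\ell}/\varsigma$, and let $N_\ell$ be its component along $\tau_{I_\ell}$, or zero if $e_\ell=0$. Using $2\varsigma\sqrt{e_\ell}\,|N_\ell|\leq\epsilon e_\ell+\varsigma^2N_\ell^2/\epsilon$, we obtain
\[
\big|\norm{Z'_{I_\ell}}^2-|I_\ell|\varsigma^2-e_\ell\big|\leq\epsilon e_\ell+D_\ell,\qquad
D_\ell=\varsigma^2\Big(\frac{N_\ell^2}\epsilon+\big|\norm{\omega_\ell}^2-|I_\ell|\big|\Big).
\]
The moments of the chi-square distribution give $\E D_\ell^4\leq C_\epsilon\sigma^8m_\ell^2$, that is,
\begin{equation}\label{eq:moment}
\E(D_\ell/\zeta_\ell)^4\leq C_\epsilon(m/m_\ell)^2.
\end{equation}

Let $\mathcal B=\{\ell:D_\ell>\zeta_\ell\}$. For $\ell\notin\mathcal B$, we have $\underline e_\ell\leq(1+\epsilon)e_\ell$. For every $\ell$, we have $\underline e_\ell\geq(1-\epsilon)e_\ell-\zeta_\ell-D_\ell$, and hence
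\begin{equation}\label{eq:under}
(1-\epsilon)e_\ell\leq\underline e_\ell+\min\{e_\ell,2\zeta_\ell\}+2D_\ell1\{\ell\in\mathcal B\}.
\end{equation}

\textbf{Step 3. The risk.} Let $\tilde\tau_j=\hat c_\ell Z_j''$ for $j\in I_\ell$, and let $\hat u=\sum_\ell(1-\hat c_\ell)^2e_\ell$. Since $Z''$ is independent of $\hat c$, the MSE of $\tilde\tau$ is at most $\E[(1+\epsilon)\sigma^2\sum_\ell m_\ell\hat c_\ell^2+\hat u]$, and its bias has norm at most $\E\sqrt{\hat u}$. Conditioning on $Z$ preserves the bias and does not increase the MSE. By (F2) and Jensen's inequality,
\[
\cE_V(\htau^\epsilon,\tau)\leq\E\Big[(1+\epsilon)\sigma^2\sum_\ell m_\ell\hat c_\ell^2+\Psi(\hat u)\Big].
\]
Put $U=\sum_\ell\min\{e_\ell,2\zeta_\ell\}$. By \eqref{eq:under}, (F1) and $1+\epsilon\leq(1-\epsilon)^{-1}$,
\begin{equation}\label{eq:three}
(1-\epsilon)\,\cE_V(\htau^\epsilon,\tau)\leq\E F(\hat c)+\Psi(U)+2\,\E\sum_{\ell\in\mathcal B}\Psi(D_\ell).
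\end{equation}

\textbf{Step 4. Bounding the three terms.} Let $w$ attain $\cL(\tau,\sigma^2)$. Compare $\hat c$ with the vector that equals $c^w_\ell$ off $\mathcal B$ and one on $\mathcal B$. By \eqref{eq:blocks} and (F1),
\[
F(\hat c)\leq(1+\epsilon)\cL(\tau,\sigma^2)+m\sigma^2+\sigma^2\sum_{\ell\in\mathcal B}m_\ell.
\]
For $\ell\in\mathcal B$, (F1) and \eqref{eq:zeta} give $\sigma^2m_\ell+2\Psi(D_\ell)\leq4\sigma^2m_\ell(D_\ell/\zeta_\ell)^4$. By \eqref{eq:moment}, the expected total of these terms is at most $C_\epsilon\sigma^2\sum_\ell m^2/m_\ell\leq C_\epsilon m\sigma^2$.

Now let $w$ attain $\cL(\tau,\epsilon\sigma^2)$. Bound the $\ell$th term of $U$ by $2\zeta_\ell$ if $c_\ell^w\geq1/2$, and by $e_\ell$ otherwise. Then (F1), \eqref{eq:zeta} and \eqref{eq:blocks} give
\begin{align*}
\Psi(U)&\leq24\epsilon\sigma^2\sum_\ell m_\ell(c_\ell^w)^2+4\Psi\Big(\sum_\ell(1-c_\ell^w)^2e_\ell\Big)\\
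&\leq24\epsilon m\sigma^2+36\,\cL(\tau,\epsilon\sigma^2).
\end{align*}
Substitute these bounds into \eqref{eq:three}. The result follows from $(1+\epsilon)/(1-\epsilon)\leq1+4\epsilon$, $(1-\epsilon)^{-1}\leq2$ and $m\leq2(1+K_*)/\epsilon^2$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:oracle}(ii):}

Let $K=\min\{k,\max\{1,\lfloor K_*\rfloor\}\}$, so that $K\geq\frac13\min\{k,1+K_*\}$. We may assume $\mathcal R\leq K\sigma^2$, since otherwise there is nothing to prove. On the span of the first $K$ coordinates, $\cL(\tau,\sigma^2)\leq K\sigma^2$, and hence $\Psi(\norm B^2)\leq(A+1)K\sigma^2$.

It follows that $\norm B^2\leq\beta\sqrt K\,\sigma^2$ on that span, with $\beta=(A+1)+(A+1)^2/4$. This is \eqref{eq:bias} if $K\leq K_*$, and it follows from $u\leq\Psi(u)$ if $K=1$. Lemma \ref{lem:cube}, with $\tau_0=0$ and $r^2=4\beta\sqrt K\,\sigma^2$, gives $\cE_V(\htau,0)\geq\frac14e^{-8\beta^2}K\sigma^2$. Since $\cL(0,\sigma^2)=0$, the same lower bound holds for $\mathcal R$. \qed

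\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:nonnormal}:}

The excess risk of a linear predictor depends only on the mean and covariance of $Z$, which proves the first claim.

For the second, compute $Z'$ from $\lfloor\epsilon n_t/\{(1+\epsilon)J\}\rfloor\geq1$ units of each arm and cell, and compute $Z''$ from the remaining units. These vectors are independent with mean $\tau$. Their covariances are multiples of the identity, with coordinate variances $\varsigma^2\leq3\sigma^2/\epsilon$ and at most $(1+\epsilon)\sigma^2$. Use $\tilde\tau$ as the predictor. Normality entered the rest of the proof of Theorem \ref{thm:oracle}(i) only through \eqref{eq:moment}.

In the basis of cell indicators, $\omega=(Z'-\tau)/\varsigma$ has independent standardized entries. By Rosenthal's inequality, their eighth moments are bounded in terms of $\nu$. For such a vector and an orthogonal projection $\Pi$ of rank $q$, Lemma B.26 of Bai and Silverstein (2010) gives $\E|\omega^\intercal\Pi\omega-q|^4\leq C_\nu q^2$. Applying this with $q=1$ and $q=|I_\ell|$ yields \eqref{eq:moment}. \qed

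\section{Proof of the Asymptotic Results}

\noindent\textbf{Proof of Theorem \ref{thm:sobolev}:}

(i) Take $a_j=j^\alpha/L$ and write $b=LN^{-\alpha}$. For $N\leq k$, the sum in \eqref{eq:M} lies between $\kappa_\alpha N-1$ and $\kappa_\alpha N$. As $N\to\infty$, $\Psi(L^2N^{-2\alpha})=(1+o(1))GN^{-\gamma}$. The choice $N=(\gamma G/(\kappa_\alpha\sigma^2))^{1/(\gamma+1)}$ is $o(k)$ and shows that $M\to0$. The minimizing $N$ therefore tends to infinity. It is eventually at most $k$, because larger values cost at least $(\kappa_\alpha k-1)\sigma^2$, which is bounded away from zero. Hence
\[
M=(1+o(1))\min_{N>0}\big\{\kappa_\alpha\sigma^2N+GN^{-\gamma}\big\},
\]
which is the stated expression. Since $M/\sigma^2\to\infty$, Theorem \ref{thm:minimax} gives the result.

(ii) Let $M(v)$ denote \eqref{eq:M} with $\sigma^2$ replaced by $v$. The weights $(1-ba_j)_+$ are monotone, so $\cL(\tau,v)\leq M(v)$ on $\Theta(\alpha,L)$. By Theorem \ref{thm:oracle}(i),
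\[
\sup_{\Theta(\alpha,L)}\cE_V(\htau^\epsilon,\tau)\leq(1+4\epsilon)M(\sigma^2)+72M(\epsilon\sigma^2)+C_\epsilon\sigma^2(1+K_*).
\]
We have $\sigma^2(1+K_*)=O(n^{-1})$ if $V>0$, and $\sigma^2(1+K_*)=O(n^{-1/3})$ if $V=0$. With $\epsilon=1/2$ and $V=0$, this gives the minimax rate for all $\alpha\leq1/2$.

For the constants, let $\epsilon_n\to0$ so slowly that $C_{\epsilon_n}=O(\log n)$. For fixed $\epsilon$, part (i) gives $M(\epsilon\sigma^2)/M(\sigma^2)\to\epsilon^{\gamma/(\gamma+1)}$. Since $M(\cdot)$ is nondecreasing, $M(\epsilon_n\sigma^2)=o(M(\sigma^2))$. The last term in the display is also $o(M(\sigma^2))$, for every $\alpha$ if $V>0$ and for $\alpha<1/2$ if $V=0$. The predictor $\htau^{\epsilon_n}$ does not depend on $(\alpha,L)$.

(iii) Put $N=n^{1/(\alpha+1)}$. The hypothesis implies that, for some constant $A$, we have $\norm B\leq AN^{-\alpha}$ on $\Theta(\alpha,L)$. Let $r=2AN^{-\alpha}$ and $K=\lfloor cN\rfloor$, where $c>0$ satisfies $2Ac^\alpha\leq L/2$. For large $n$, $1\leq K\leq k$. If $\tau_0\in\Theta(\alpha,L/2)$, the points $\tau_0+u$ of Lemma \ref{lem:cube} lie in $\Theta(\alpha,L)$, because $K^\alpha r\leq L/2$. Moreover,
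\[
\frac{r^4}{K\sigma^4}=O\big(n^{(1-2\alpha)/(\alpha+1)}\big)=O(1).
\]
The lemma bounds the MSE at $\tau_0$ below by a constant multiple of $K\sigma^2\asymp n^{-\alpha/(\alpha+1)}$, uniformly in $\tau_0$.

(iv) Apply Lemma \ref{lem:sphere} to one block, consisting of the first $m=\lceil Cn^{1/(2\alpha+1)}\rceil$ coordinates, with $e_1=L^2m^{-2\alpha}$. The sphere lies in $\Theta(\alpha,L)$. The hypothesis gives $\sigma^2(m-1)c_1^2=O(n^{-2\alpha/(2\alpha+1)})$, with a constant that does not depend on $C$. For $C$ large enough, $|c_1|\leq1/2$. Then $\norm B\geq Lm^{-\alpha}/2$ somewhere on the sphere, and at that point $\cE_0\geq2\rho\norm B\geq\rho Lm^{-\alpha}$. \qed

\end{document}
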